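# Learning General Gaussian Halfspaces with Adversarial Label Noise in the Optimal Number of Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient steps are needed to learn a general halfspace under the $d$-dimensional Gaussian distribution when an $\epsilon$-fraction of the labels is corrupted. Diakonikolas, Kontonis, Tzamos and Zarifis (2022) reach error $O(\epsilon)$ with $O(\log^4(1/\epsilon))$ steps of online gradient descent. We show that, in sufficiently high dimension, the optimal worst-case error after $T$ rounds of gradient computations is
$$\Theta\Big(\epsilon+\frac{\epsilon}{T}\log^{1/(2T)}(1/\epsilon)\Big),$$
uniformly in $T$ and $\epsilon$. For every large enough constant $C$, error $C\epsilon$ therefore takes $(\frac12+o(1))\log\log(1/\epsilon)/\log\log\log(1/\epsilon)$ rounds. The lower bound holds in two models: methods that stay in the span of their exact gradients, and randomized statistical query algorithms with $Q$ queries of tolerance at least $100\,T\log(20Q)/d$. The upper bound is attained by online gradient descent on smoothed ramp losses, with $\widetilde O(d/\epsilon^2)$ samples per step.

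## 1. Introduction

This paper concerns the number of sequential steps that a gradient method needs in order to learn a halfspace from adversarially corrupted labels. We begin with the problem and with the two models in which we count steps.

### 1.1. Background and Motivation

We write a halfspace, or Linear Threshold Function (LTF), as $\mathrm{sign}(\mathbf w^*\cdot\mathbf x-t)$ with $\|\mathbf w^*\|_2=1$. It is *homogeneous* if $t=0$.

**Definition 1.1** (Adversarial Label Noise). The *error* of a classifier $h$ on a distribution $\mathcal D$ over $\mathbb R^d\times\{\pm1\}$ is $\Pr[h(\mathbf x)\ne y]$. We call $\mathcal D$ *$\epsilon$-corrupted* if $\mathbf x$ is standard normal and some halfspace has error at most $\epsilon$.

Error $O(\epsilon)$ was obtained in polynomial time by Awasthi et al. (2017) for homogeneous halfspaces, and by Diakonikolas et al. (2018) for general ones. Diakonikolas et al. (2022) then showed that a very simple algorithm suffices. It starts from the Chow vector $\mathbf E[y\mathbf x]$ and takes $O(\log^4(1/\epsilon))$ projected gradient steps. Each step uses a different ramp loss, whose gradient sees only the examples in one band.

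**Motivation.** That algorithm gets its power from the freedom to change the loss between steps. The losses need not be convex or smooth, so the usual lower bounds of optimization do not apply. Conceivably, two or three well-designed losses could do the whole job.

*If the learner may design a new loss in every step, how many steps does it need?*

We answer this question in two models. The first has exact gradients and the usual span restriction. The second has no such restriction, but its answers are approximate.

**Definition 1.2** (First-Order Method). A *$T$-round first-order method* starts from the subspace $V_0=\{\mathbf 0\}$. In round $j$ it evaluates, exactly, any number of expectations
$$\mathbf E[\psi(\mathrm{proj}_{V_{j-1}}\mathbf x,y)]\qquad\text{and}\qquad\mathbf E[\psi(\mathrm{proj}_{V_{j-1}}\mathbf x,y)\,\mathbf x]$$
for square-integrable functions $\psi$ of its choice. The subspace $V_j$ is spanned by $V_{j-1}$ and the resulting vectors. The output is any classifier that depends only on $\mathrm{proj}_{V_T}\mathbf x$.

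This allows arbitrary losses, line search, momentum and many iterates in parallel. The population version of the algorithm of Diakonikolas et al. (2022) is such a method, with the Chow vector as its first round.

**Definition 1.3** (Statistical Queries; Kearns, 1998). A statistical query (SQ) of tolerance $\tau\le1$ is a function $\psi:\mathbb R^d\times\{\pm1\}\to[-1,1]$. The oracle may answer it with any number within $\tau$ of $\mathbf E[\psi(\mathbf x,y)]$. A *$T$-round SQ algorithm* submits $T$ batches of queries, each chosen after the previous batch is answered. It may be randomized and may output any classifier.

With $\widetilde O(d/\epsilon^2)$ samples, a band gradient can be estimated to Euclidean accuracy $\epsilon$. This corresponds to tolerance $\widetilde\Theta(\epsilon/\sqrt d)$.

### 1.2. Our Results and Techniques

For an integer $T\ge1$ and $\epsilon\in(0,1/2)$, let
$$\mathcal E_T(\epsilon)=\epsilon\left(1+\frac{\log^{1/(2T)}(1/\epsilon)}{T}\right).$$

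**Theorem 1.4** (Lower Bound). *Let $T\ge1$ and $\epsilon\in(0,1/2)$.*

*(i) For every $d\ge T+1$, there is an $\epsilon$-corrupted distribution on which every $T$-round first-order method has error at least $\mathcal E_T(\epsilon)/200$.*

*(ii) Consider a $T$-round SQ algorithm that makes at most $Q\ge1$ queries in total, of tolerance $\tau\ge100\,T\log(20Q)/d$. For some $\epsilon$-corrupted distribution and some valid oracle, its error is at least $\mathcal E_T(\epsilon)/200$ with probability at least $2/5$.*

Online gradient descent matches this bound for every $T$, once its bands and step sizes are chosen from the data.

**Theorem 1.5** (Round-Optimal Learner). *Let $T\ge1$ and $\epsilon,\delta\in(0,1/2)$. Given $\epsilon$ and $T$, Algorithm 1 computes the Chow vector, takes at most $T-1$ projected gradient steps, and achieves error $O(\mathcal E_T(\epsilon))$ on every $\epsilon$-corrupted distribution. The implied constant is universal. The algorithm can be run in any of the following ways:*

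- *as a $T$-round first-order method;*
- *as a $T$-round SQ algorithm with $O(d\log(1/\epsilon))$ queries per round, of tolerance $\Theta(\epsilon/\sqrt{d\log(d/\epsilon)})$;*
- *with $N=\widetilde O((d+\log(T/\delta))/\epsilon^2)$ samples and $\widetilde O(Nd)$ time per round, with success probability $1-\delta$.*

For any constant $b>0$, we have $\mathcal E_T(\epsilon)\le(1+b)\epsilon$ exactly when $T\log(bT)\ge\frac12\log\log(1/\epsilon)$. To first order, the least such $T$ does not depend on $b$. The two theorems therefore determine the number of rounds, including its leading constant.

**Corollary 1.6.** *Fix a sufficiently large constant $C$. As $\epsilon\to0$, the number of rounds that first-order methods need to guarantee error $C\epsilon$ in all dimensions is*
$$\Big(\frac12+o(1)\Big)\frac{\log\log(1/\epsilon)}{\log\log\log(1/\epsilon)}.$$
*The same holds for SQ algorithms with $\mathrm{poly}(d)$ queries of tolerance $d^{-\alpha}$, for any fixed $\alpha\in(1/2,1)$, when $d$ exceeds a sufficiently large power of $1/\epsilon$.*

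The lower bound is caused by the threshold $t$. For homogeneous halfspaces, two rounds already give error $O(\epsilon\sqrt{\log\log(1/\epsilon)})$. No constant number of first-order rounds achieves this for general halfspaces.

The condition on the tolerance is also needed: Theorem 1.4(ii) fails at tolerance $\widetilde\Theta(\epsilon/d)$. Both facts are proved in Section 5.2. Our lower bounds concern the two oracle models, and make no claim about algorithms with unrestricted access to samples.

**Discussion.** For large $t$, the positive examples form a cluster of small mass $p$ around $t\mathbf w^*$. A learner that misplaces this center by a constant distance has error $\Omega(p)$.

Suppose the center is known up to distance $R$. The region that might contain the cluster then has enough Gaussian mass to hold false positives at distance $\Omega(R)$ from it. False positives of mass $\rho p$ shift the observed mean by about $\rho R$. One round thus reduces the uncertainty only from $R$ to $\rho R$.

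The same false positives cannot be used again, because the next band excludes them. Over $T$ rounds the adversary pays $\epsilon\approx T\rho p$. To keep $R\ge1$ starting from $R=t$, it takes $\rho=t^{-1/T}$. The error is then about $p\approx\epsilon t^{1/T}/T$, where $t=\Theta(\sqrt{\log(1/\epsilon)})$.

Section 3 turns this picture into a distribution whose conditional first moments cancel exactly, so that each round reveals only one new direction. Section 4 shows that higher moments are of no use at tolerances well above $1/d$. Section 5 shows that every adversary must divide its budget among the rounds. We bound the *sum* of the contraction factors of all the steps, and the AM–GM inequality then gives the factor $1/T$.

### 1.3. Related Work

The closest work is Diakonikolas et al. (2022), from which we take ramp losses, threshold estimation and the decoupling inequality. Recomputing Chow parameters under a soft localization goes back to Diakonikolas et al. (2018). Diakonikolas, Kane and Ma (2024) refine a warm start in $\widetilde O(\log(1/\epsilon))$ rounds, using membership queries. Wang et al. (2026) give general conditions for linear convergence of gradient descent on the sphere. Liu et al. (2026) give an approximation scheme for general halfspaces, and Proposition 5.5 borrows their use of the second moments of positive examples.

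Diakonikolas et al. (2020) show that minimizing one convex surrogate cannot give error $O(\epsilon)$. Daniely and Feldman (2019) prove lower bounds for non-adaptive SQ learning of halfspaces in the distribution-free setting. We know of no published trade-off between rounds and error for the problem studied here.

Instances that reveal one direction per step are classical in optimization (Nemirovski, 1994; Carmon et al., 2020). They appear in learning as staircase functions (Abbe et al., 2022; Dandi et al., 2023). The difficulty here is that the learner designs the objective, and the whole staircase must fit within distance $\epsilon$ of a single halfspace. Our SQ argument combines hidden directions (Diakonikolas et al., 2017), average correlation (Feldman et al., 2017), and Fourier analysis over a hypercube prior, as in Dudeja and Hsu (2021).

## 2. Preliminaries

Logarithms are natural, and $\Lambda=\sqrt{\log(1/\epsilon)}$. We write $\varphi$ for the standard normal density, $\bar\Phi$ for its upper tail, and $\theta(\cdot,\cdot)$ for the angle between vectors. We set $\mathbf z_{<j}=(z_1,\dots,z_{j-1})$, and define $\mathbf z_{\le j}$ and $\mathbf z_{\ge j}$ similarly. The first fact is standard.

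**Fact 2.1.** *For $s\ge0$, we have $\max\{s,\sqrt{2/\pi}\}\le\varphi(s)/\bar\Phi(s)\le s+1$.*

*Let $\mathbf a$ be a unit vector and $t>0$. A standard normal $\mathbf z$ conditioned on $\mathbf a\cdot\mathbf z\ge t$ equals $(t+\omega)\mathbf a+\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I-\mathbf a\mathbf a^\top)$ is independent of $\omega\ge0$, and $\Pr[\omega\ge u]\le e^{-tu}$. In particular, $\mathbf E[\omega]\le1/t$ and $\mathbf E[\omega^2]\le2/t^2$.*

**Fact 2.2** (Diakonikolas et al., 2018). *Two halfspaces with the same threshold $t$, whose normals form an angle $\theta$, disagree on Gaussian mass at most $\theta e^{-t^2/2}/\pi\le\theta\varphi(t)$.*

**Fact 2.3** (Hypercontractivity; O'Donnell, 2014, Chapter 9). *Let $L\ge2$. On the uniform hypercube, a polynomial $g$ of degree at most $l$ satisfies $\|g\|_L\le L^{l/2}\|g\|_2$. By duality, every function $\mu$ satisfies $\sum_{|S|\le l}\widehat\mu(S)^2\le L^l\|\mu\|_{L/(L-1)}^2$.*

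The next lemma is a variant of Lemma 3.2 of Diakonikolas et al. (2022).

**Lemma 2.4** (Decoupling). *Let $B$ be an event of probability $q$, and let $\xi$ be a centered Gaussian of variance at most $1$ that is independent of $B$. For every random variable $0\le u\le\mathbb 1_B$ and every $\epsilon>0$,*
$$\mathbf E[u|\xi|]\le\mathbf E[u]\sqrt{2\log(1+q/\epsilon)}+\epsilon .$$

*Proof.* Splitting according to whether $|\xi|\le\lambda$ gives $\mathbf E[u|\xi|]\le\lambda\mathbf E[u]+qe^{-\lambda^2/2}$. Take $\lambda^2=2\log(1+q/\epsilon)$. □

## 3. Structural Result: A Chain of Hidden Directions

In this section we construct the hard labels. Property (b) below says that, given the first $j-1$ coordinates, first moments reveal nothing beyond coordinate $j$. Property (c) says that the last coordinate still matters.

**Theorem 3.1** (Chain of Hidden Directions). *Let $T\ge1$ and $t\ge(32T)^T$, and put $\rho=t^{-1/T}$ and $p=\bar\Phi(t)$. There are a unit vector $\mathbf a\in\mathbb R^{T+1}$ and a function $\eta:\mathbb R^{T+1}\to[0,1]$ such that, for $F(\mathbf z)=\mathbb 1\{\mathbf a\cdot\mathbf z\ge t\}$ and standard normal $\mathbf z$:*

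*(a) $\mathbf E|\eta-F|\le17\,T\rho p$;*

*(b) $\mathbf E[\eta(\mathbf z)z_i\mid\mathbf z_{<j}]=0$ whenever $1\le j<i\le T+1$;*

*(c) $\Pr[F(\mathbf z)\ne F(\mathbf z_{\le T},-z_{T+1})]\ge0.8\,p$.*

*Proof.* Note that $T\rho\le1/32$. For $j\le T+1$, let $\sigma_j=\rho^{j-1}$ and $R_j=t\sigma_j$. Then $R_{T+1}=1$, and $R_j\ge1/\rho\ge32$ for $j\le T$. Let $\mathbf a$ be the nonnegative vector with $\|\mathbf a_{\ge j}\|_2=\sigma_j$ for all $j$. In particular, $a_{T+1}=1/t$.

For $j\le T$, fixing $\mathbf z_{<j}$ leaves a halfspace with threshold and mass
$$s_j=\frac{t-\mathbf a_{<j}\cdot\mathbf z_{<j}}{\sigma_j},\qquad q_j=\mathbf E[F\mid\mathbf z_{<j}]=\bar\Phi(s_j).$$
Let $I_1$ be the sure event. For $j\le T$, define
$$I_{j+1}=\{|z_{j+1}|\le R_j/2\},\qquad G_j=\bigcap_{l\le j}\{R_l/2\le s_l\le2R_l\}\cap\bigcap_{l<j}I_l .$$
The events $G_j$ are decreasing, and $G_j$ depends only on $\mathbf z_{<j}$. We first discard the atypical positive examples by setting $\widetilde F=F\cdot\mathbb 1\{G_T\cap I_T\cap I_{T+1}\}$.

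**Claim 3.2** (Truncation). $\mathbf E[F-\widetilde F]\le T\rho p$.

*Proof.* Condition on $F=1$ and use Fact 2.1. For $j\le T$,
$$s_j-R_j=-\frac{\omega(1-\sigma_j^2)+\mathbf a_{<j}\cdot\boldsymbol\xi_{<j}}{\sigma_j}.$$
The variance of $\mathbf a_{<j}\cdot\boldsymbol\xi_{<j}$ is $\sigma_j^2(1-\sigma_j^2)$, so $\mathbf E[(s_j-R_j)^2]\le2/R_j^2+1\le2$. Hence $s_j\notin[R_j/2,2R_j]$ with probability at most $8/R_j^2\le8\rho^2$.

Similarly,
$$\mathbf E[z_{j+1}^2]\le a_{j+1}^2\,\mathbf E[(t+\omega)^2]+1\le2R_{j+1}^2+1\le3\rho^2R_j^2 .$$
So $I_{j+1}$ fails with probability at most $12\rho^2$. A union bound over $j$ gives $20T\rho^2\le T\rho$. □

**Claim 3.3** (The Next Moment Is Small). *For $j\le T$, on $G_j$ we have $\mathbf E[F|z_{j+1}|\mid\mathbf z_{<j}]\le4\rho R_jq_j$.*

*Proof.* The variable $u=\mathbf a_{\ge j}\cdot\mathbf z_{\ge j}/\sigma_j$ is standard normal, and $F=\mathbb 1\{u\ge s_j\}$. Write $z_{j+1}=(a_{j+1}/\sigma_j)u+\xi$, where $\xi$ is independent of $(u,\mathbf z_{<j})$ and has variance at most $1$. Since $a_{j+1}/\sigma_j\le\rho$ and $0<s_j\le2R_j$, the expectation is at most
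$$\rho\varphi(s_j)+q_j\le(\rho(2R_j+1)+1)q_j .$$
The claim follows because $\rho R_j\ge1$. □

We now add false positives $\nu_j$ that cancel the moment of $z_{j+1}$ given $\mathbf z_{<j}$. We work backwards, because $\nu_j$ also changes the moments of earlier coordinates. For $j=T,T-1,\dots,1$, define
$$m_j=\mathbf E\Big[\Big(\widetilde F+\sum_{j<l\le T}\nu_l\Big)z_{j+1}\ \Big|\ \mathbf z_{<j}\Big],$$
$$\nu_j=\frac{|m_j|}{\Pr[I_j]\,\varphi(R_j/2)}\ \mathbb 1\{I_j\}\ \mathbb 1\{-\mathrm{sign}(m_j)\,z_{j+1}>R_j/2\}.$$
Integrating over $z_j$ and $z_{j+1}$ gives
$$\mathbf E[\nu_jz_{j+1}\mid\mathbf z_{<j}]=-m_j,\qquad\mathbf E[\nu_j\mid\mathbf z_{<j}]=|m_j|\frac{\bar\Phi(R_j/2)}{\varphi(R_j/2)}\le\frac{2|m_j|}{R_j}.\tag{1}$$

**Claim 3.4** (Cost of One Link). *For $j\le T$, we have $|m_j|\le8\rho R_jq_j\mathbb 1\{G_j\}$. Consequently, $\mathbf E[\nu_j\mid\mathbf z_{<j}]\le16\rho q_j$ and $0\le\nu_j\le1$.*

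*Proof.* The first consequence follows from (1). For the second, on $G_j$ we have $q_j\le\bar\Phi(R_j/2)\le2\varphi(R_j/2)/R_j$. Since $\Pr[I_j]\ge1/2$, this gives $\nu_j\le32\rho\le1$.

We prove the bound on $m_j$ by downward induction. The functions $\widetilde F$ and $\nu_l$, for $l>j$, vanish outside $G_j$. Hence so does $m_j$. If $j<T$, the function $\nu_{j+1}$ is even in $z_{j+1}$ and contributes nothing to $m_j$. For $l\ge j+2$, the coordinate $z_{j+1}$ is part of $\mathbf z_{<l}$, so
$$\mathbf E[\nu_l|z_{j+1}|\mid\mathbf z_{<j}]\le16\rho\,\mathbf E[q_l|z_{j+1}|\mid\mathbf z_{<j}]=16\rho\,\mathbf E[F|z_{j+1}|\mid\mathbf z_{<j}].$$
By Claim 3.3, on $G_j$ we get $|m_j|\le(1+16T\rho)\cdot4\rho R_jq_j\le8\rho R_jq_j$. □

Set $\eta=\widetilde F+\sum_{j\le T}\nu_j$. On the support of $\widetilde F$, all the events $I_1,\dots,I_{T+1}$ hold. On the support of $\nu_j$, the first of them to fail is $I_{j+1}$. The supports are therefore disjoint, and $\eta$ takes values in $[0,1]$. Claims 3.2 and 3.4 give (a), since $\mathbf E[q_j]=p$.

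For $l<j$, the function $\nu_l$ depends only on $\mathbf z_{\le j}$, so $\mathbf E[\nu_lz_{j+1}\mid\mathbf z_{<j}]=0$. Together with (1), this gives $\mathbf E[\eta z_{j+1}\mid\mathbf z_{<j}]=0$ for every $j\le T$. Property (b) follows by the tower rule.

For (c), condition on $F=1$. Then $z_{T+1}=1+\omega/t+\xi_{T+1}$, and negating this coordinate changes $\mathbf a\cdot\mathbf z-t$ to $\omega-2z_{T+1}/t$. This is negative when $\omega<2/t$ and $\xi_{T+1}\ge0$, which has probability at least $(1-e^{-2})/2>0.4$. The two halfspaces have equal mass, so they disagree on mass at least $2\cdot0.4p$. □

## 4. Lower Bounds on the Number of Rounds

We now prove Theorem 1.4. Let $M=\Lambda^{1/T}/T$, so that $\mathcal E_T(\epsilon)=\epsilon(1+M)$. If $M\le170$, flip the labels of any halfspace independently with probability $\epsilon$. Every classifier then has error at least $\epsilon\ge\mathcal E_T(\epsilon)/200$.

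Assume from now on that $M>170$, so that $\Lambda\ge M>170$. Let $p=\epsilon M/17$. By Fact 2.1,
$$p\le\Lambda e^{-\Lambda^2}\le\frac{\varphi(\Lambda)}{\Lambda+1}\le\bar\Phi(\Lambda).$$
Hence $t=\bar\Phi^{-1}(p)$ satisfies $t\ge\Lambda=(MT)^T$, and Theorem 3.1 applies with $T\rho\le1/M$.

Let $\mathbf z$ consist of the projections of $\mathbf x$ on any $T+1$ orthonormal vectors, and set $\Pr[y=1\mid\mathbf x]=\eta(\mathbf z)$. By property (a), this distribution is $\epsilon$-corrupted. A classifier that disagrees with the halfspace $F$ on mass at least $0.4p$ has error at least
$$0.4p-\epsilon\ge0.3p\ge\mathcal E_T(\epsilon)/200.\tag{2}$$

### 4.1. Proof of Theorem 1.4(i)

Take $\mathbf z=\mathbf x_{\le T+1}$. We show by induction that $V_j\subseteq\mathrm{span}(\mathbf e_1,\dots,\mathbf e_j)$ for $j\le T$. By the induction hypothesis, a vector computed in round $j$ has the form $\mathbf E[\psi(\mathbf x_{<j},y)\mathbf x]$. Its $i$-th coordinate is
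$$\mathbf E[\psi(\mathbf x_{<j},1)\,\eta\,x_i]+\mathbf E[\psi(\mathbf x_{<j},-1)(1-\eta)\,x_i].$$
Both terms vanish for $j<i\le T+1$ by property (b), and for $i>T+1$ by independence.

The output therefore does not depend on $x_{T+1}$. It is equally far from $F$ and from the reflection of $F$ in that coordinate. By property (c), this distance is at least $0.4p$, and (2) applies. □

### 4.2. Proof of Theorem 1.4(ii)

The assumption $100\,T\log(20Q)/d\le\tau\le1$ implies that $n=\lfloor d/(T+1)\rfloor\ge d/(4T)$. Take disjoint blocks $\mathbf x^{(1)},\dots,\mathbf x^{(T+1)}$ of $n$ coordinates each. Draw $\chi_1,\dots,\chi_{T+1}\in\{\pm1\}^n$ independently and uniformly, and let $z_i=\chi_i\cdot\mathbf x^{(i)}/\sqrt n$. Call the resulting distribution $\mathcal D_\chi$.

Fix $j\le T$. Expand $\eta$ in the orthonormal Hermite polynomials of $\mathbf z_{\ge j}$, indexed by multi-indices $k$:
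$$\eta(\mathbf z)=\sum_k\eta_k(\mathbf z_{<j})H_k(\mathbf z_{\ge j}).$$
Let $\eta^{\rm lo}_\chi$ and $\eta^{\rm hi}_\chi$ be the parts with $|k|\le1$ and $|k|\ge2$, viewed as functions of $\mathbf x$. By property (b), $\eta^{\rm lo}_\chi$ depends on $\chi$ only through $\chi_{\le j}$. The next lemma shows that the other part contributes almost the same amount to a query for most $\chi$.

**Lemma 4.1** (Concentration of the Higher Moments). *Fix $j$, $\chi_{<j}$ and a function $g:\mathbb R^d\to[-2,2]$. Let $\Psi(\chi_{\ge j})=\mathbf E_{\mathbf x}[g\,\eta^{\rm hi}_\chi]$. For $2\le L\le n$,*
$$\Pr_{\chi_{\ge j}}\big[\,|\Psi-\mathbf E\Psi|>22L/n\,\big]\le2e^{-L}.$$

*Proof.* Replacing $g$ by $-g$, it suffices to bound the upper tail. Suppose that $\mathcal A=\{\Psi-\mathbf E\Psi>22L/n\}$ has probability at least $e^{-L}$. Let $\mu=\mathbb 1_{\mathcal A}/\Pr[\mathcal A]$. Then $\|\mu\|_{L/(L-1)}=\Pr[\mathcal A]^{-1/L}\le e$.

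Let $\chi'$ agree with $\chi$ before block $j$ and be an independent copy from block $j$ on. Put $\gamma_i=\chi_i\cdot\chi_i'/n$ and $\gamma^k=\prod_{i\ge j}\gamma_i^{k_i}$. Hermite orthogonality gives
$$\mathbf E_{\mathbf x}[\eta^{\rm hi}_\chi\eta^{\rm hi}_{\chi'}]=\sum_{|k|\ge2}c_k\gamma^k,\qquad\text{where } c_k=\mathbf E[\eta_k^2]\text{ and }\sum_kc_k\le1 .$$
By Cauchy–Schwarz,
$$\frac{22L}{n}<\mathbf E_{\mathbf x}\Big[g\cdot\mathbf E_\chi\big[(\mu(\chi)-1)\eta^{\rm hi}_\chi\big]\Big]\le2\Big(\sum_{|k|\ge2}c_kJ_k\Big)^{1/2},\tag{3}$$
where $J_k=\mathbf E[(\mu(\chi)-1)(\mu(\chi')-1)\gamma^k]$. Multiplying out gives $\gamma^k=\sum_Sb_S\chi^S\chi'^S$ with all $b_S\ge0$. Thus $J_k=\sum_{S\ne\emptyset}b_S\widehat\mu(S)^2$.

Suppose $|k|\in\{2,3\}$. Counting terms gives $b_S\le3/n^2$ for $|S|\in\{1,2\}$ and $b_S\le6/n^3$ for $|S|=3$, and larger sets do not occur. Fact 2.3 then gives
$$J_k\le3e^2L^2/n^2+6e^2L^3/n^3\le9e^2L^2/n^2 .$$

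Suppose $|k|\ge4$. Then $|\gamma^k|$ is at most a product of four factors $|\gamma_i|$, and $\|\gamma_i\|_{4L}\le\sqrt{4L/n}$ by Fact 2.3. Hölder's inequality gives
$$J_k\le\mathbf E[\mu(\chi)\mu(\chi')\gamma^k]\le e^2\|\gamma^k\|_L\le16e^2L^2/n^2 .$$

The right side of (3) is therefore at most $8eL/n<22L/n$, a contradiction. □

For a query $\psi$, let $g(\mathbf x)=\psi(\mathbf x,1)-\psi(\mathbf x,-1)$. Then
$$\mathbf E_{\mathcal D_\chi}[\psi]=\mathbf E_{\mathbf x}[\psi(\mathbf x,-1)]+\mathbf E_{\mathbf x}[g\,\eta^{\rm lo}_\chi]+\Psi(\chi_{\ge j}).$$
Define the *reference answer* in round $j$ by replacing $\Psi$ with its mean over $\chi_{\ge j}$. This answer depends only on $\psi$ and $\chi_{\le j}$.

Fix the algorithm's coins and run it on the reference answers. Its queries in round $j$ depend only on $\chi_{<j}$, so Lemma 4.1 applies to each of them. Take $L=\log(20Q)$. Then $L\ge2$ and $22L/n\le\tau\le1$, so also $L\le n$. By a union bound, all the reference answers are valid with probability at least $1-2Qe^{-L}=9/10$.

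The output of this run does not depend on $\chi_{T+1}$. By property (c), it disagrees with the target on mass at least $0.4p$ for at least one member of each pair $\pm\chi_{T+1}$. This event thus has probability at least $1/2$.

Let the actual oracle return the reference answer when it is valid, and the exact expectation otherwise. The bound (2) then holds with probability at least $1/2-1/10$ over $\chi$ and the coins. By averaging, it holds with probability at least $2/5$ for some fixed $\chi$. □

## 5. Learning LTFs in the Optimal Number of Rounds

We now prove Theorem 1.5. We describe the algorithm for an $(\epsilon/3)$-corrupted distribution; rescaling $\epsilon$ changes only constants. Let $Y=(1+y)/2$.

For a threshold $t$ and a width $W>0$, let $r_W$ be a smoothed ramp with derivative
$$r_W'(z)=\min\big\{1,\ \max\{0,\ 2-|z-t|/W\}\big\}.$$
It is the average of the ramps centered at $t$ with half-length in $[W,2W]$, and $|r_W''|\le1/W$ almost everywhere. Our loss is $\mathcal L_W(\mathbf w)=-\mathbf E[Y\,r_W(\mathbf w\cdot\mathbf x/\|\mathbf w\|_2)]$. For a unit vector $\mathbf w$ and $z=\mathbf w\cdot\mathbf x$, define
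$$\mathbf g_W=-\nabla\mathcal L_W(\mathbf w)=\mathbf E[Y\,r_W'(z)\,\mathrm{proj}_{\mathbf w^\perp}\mathbf x],\qquad\beta_W=\mathbf E[Y(z\,r'_W(z)-r_W''(z))].$$
The scalar $\beta_W$ determines both the band and the step size. Below, $K_0$ is a sufficiently large universal constant.

---

**Algorithm 1** Online Gradient Descent with Adaptive Bands

**Round 1.**

1. Estimate $\mathbf E[Y]$ within $\epsilon/3$ by $p\in[0,1]$. Estimate $\mathbf E[Y\mathbf x]=\frac12\mathbf E[y\mathbf x]$ within $\epsilon$ by $\mathbf c$.
2. If $p>1/2$, exchange the roles of the two labels, so that $p\leftarrow1-p$ and $\mathbf c\leftarrow-\mathbf c$.
3. If $p\le K_0\epsilon$, return the constant $-1$.
4. Set $t=\bar\Phi^{-1}(p)$, $\ \Delta=\epsilon/\varphi(t)$, $\ \mathbf w_1=\mathbf c/\|\mathbf c\|_2$, and $\mathcal W=\{100\cdot2^i\Delta:i=0,1,\dots\}\cap(0,t+1]$.

**Round $j+1$**, for $j=1,\dots,T-1$.

5. At $\mathbf w_j$, for each $W\in\mathcal W$, estimate $\beta_W$ within $\epsilon(1+1/W)$ by $\widehat\beta_W$, and $\mathbf g_W$ within $\epsilon$ by $\widehat{\mathbf g}_W\perp\mathbf w_j$.
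6. Select the smallest $W\in\mathcal W$ with $\widehat\beta_W\ge\varphi(t)/2$.
7. Let $\mathbf w_{j+1}$ be the normalization of $\mathbf w_j+\widehat{\mathbf g}_W/\widehat\beta_W$.

**Return** $\mathrm{sign}(\mathbf w_T\cdot\mathbf x-t)$.

---

If the algorithm stops in Step 3, its error is at most $(K_0+1)\epsilon$. We therefore assume that $K:=p/\epsilon>K_0$.

The positive side of the target has mass within $2\epsilon/3$ of $p$. Moving its threshold to $t$ thus gives a halfspace of error at most $\epsilon$. In other words, for
$$F(\mathbf x)=\mathbb 1\{\mathbf w^*\cdot\mathbf x\ge t\},\qquad\nu(\mathbf x)=\mathbf E[Y\mid\mathbf x]-F(\mathbf x),$$
we have $|\nu|\le1$ and $\mathbf E|\nu|\le\epsilon$.

Fact 2.1 gives $\log(1/p)\le(t+1)^2$, so $1\le\Lambda\le t+1+\sqrt{\log K}$. It also gives the first two of the following bounds, and the third follows from the second:
$$t\Delta\le1/K,\qquad(t+1)\Delta\le3/K,\qquad\Lambda\Delta\le6/\sqrt K.\tag{4}$$
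Lemma 2.4 with $q=1$ shows that every unit vector $\mathbf v$ satisfies
$$\mathbf E[|\nu|\,|\mathbf v\cdot\mathbf x|]\le3\epsilon\Lambda.\tag{5}$$

We measure angles in units of $\Delta$, writing $\kappa(\mathbf w)=\theta(\mathbf w,\mathbf w^*)/\Delta$. By Fact 2.2, and because both halfspaces have mass $p$, the error of $\mathrm{sign}(\mathbf w\cdot\mathbf x-t)$ is at most
$$\epsilon\,\big(1+\min\{2K,\kappa(\mathbf w)\}\big).\tag{6}$$

Without noise or estimation error, one step lands exactly on $\mathbf w^*$. The next lemma shows that, in general, the new angle is governed by the noise inside the selected band.

**Lemma 5.1** (One Gradient Step). *Let $\mathbf w$ be a unit vector with $\theta=\theta(\mathbf w,\mathbf w^*)\le0.1$. At $\mathbf w$, Step 6 selects a width $W\le100\Delta+4\theta+2t\theta^2$. Let $B=\{\mathbf x:|\mathbf w\cdot\mathbf x-t|\le2W\}$. For some $\mathbf v\perp\mathbf w^*$ of norm at most $1$, the next iterate $\mathbf w'$ satisfies*
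$$\kappa(\mathbf w')\le24+\frac3\epsilon\,\mathbf E[|\nu|\,\mathbb 1_B\,|\mathbf v\cdot\mathbf x|].$$

*Proof.* For every $W\in\mathcal W$,
$$\mathbf g_W+\beta_W\mathbf w=\mathbf E[Y(r'_W(z)\mathbf x-r''_W(z)\mathbf w)].$$
Let $\varphi_d$ be the Gaussian density on $\mathbb R^d$. Then $(r'_W(z)\mathbf x-r''_W(z)\mathbf w)\varphi_d=-\nabla_{\mathbf x}(r_W'(z)\varphi_d)$. Integrating over the halfspace $\{F=1\}$ leaves only a boundary term:
$$\mathbf E[F(r'_W(z)\mathbf x-r''_W(z)\mathbf w)]=\varphi(t)\,\pi_W\,\mathbf w^*,\qquad\pi_W=\mathop{\mathbf E}_{\xi\sim\mathcal N(0,1)}[r_W'(t\cos\theta+\xi\sin\theta)].$$
Hence
$$\mathbf u:=\widehat{\mathbf g}_W+\widehat\beta_W\mathbf w=\varphi(t)\pi_W\mathbf w^*+\mathbf n,$$
where $\mathbf n$ is $\mathbf E[\nu(r'_W(z)\mathbf x-r''_W(z)\mathbf w)]$ plus the two estimation errors. By (4), (5) and $W\ge100\Delta$,
$$\|\mathbf n\|_2\le5\epsilon\Lambda+2\epsilon/W\le0.03\,\varphi(t).$$
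Since $\widehat\beta_W=\mathbf u\cdot\mathbf w$, we get $|\widehat\beta_W/\varphi(t)-\pi_W\cos\theta|\le0.03$.

If $W\ge2\theta+t\theta^2$, then $\pi_W\ge\Pr[|\xi|\le2]\ge0.95$, so $W$ passes the test in Step 6. The first such number of the form $100\cdot2^i\Delta$ is at most $\max\{100\Delta,4\theta+2t\theta^2\}\le t+1$, so it lies in $\mathcal W$. This proves the bound on the selected width.

The selected $W$ has $\pi_W\ge0.47$. This has two consequences. First, $\mathbf u\cdot\mathbf w^*\ge0.44\,\varphi(t)$. Second, $\sin\theta\le3W$, because $\int r_W'=3W$ implies $\pi_W\sin\theta\le3W/\sqrt{2\pi}$.

Let $\mathbf v$ be the unit vector along the component of $\mathbf u$ orthogonal to $\mathbf w^*$, or $\mathbf 0$ if that component vanishes. Then $|\mathbf v\cdot\mathbf w|\le\sin\theta$, and
$$\begin{aligned}\mathbf v\cdot\mathbf u=\mathbf v\cdot\mathbf n&\le\mathbf E[|\nu|\mathbb 1_B|\mathbf v\cdot\mathbf x|]+\frac{\epsilon\sin\theta}{W}+\epsilon+\epsilon\Big(1+\frac1W\Big)\sin\theta\\&\le\mathbf E[|\nu|\mathbb 1_B|\mathbf v\cdot\mathbf x|]+8\epsilon .\end{aligned}$$
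Finally, $\mathbf w'=\mathbf u/\|\mathbf u\|_2$, so $\theta(\mathbf w',\mathbf w^*)\le(\mathbf v\cdot\mathbf u)/(\mathbf w^*\cdot\mathbf u)\le3(\mathbf v\cdot\mathbf u)/\varphi(t)$. □

We next bound the effect of the noise in any part of a band. It is important that the bound holds for every direction orthogonal to $\mathbf w^*$, including those that arose in earlier rounds. Let $\ell(\kappa)=\sqrt{\log(2+\kappa)}$.

**Lemma 5.2** (Noise in Part of a Band). *There is a universal constant $A\ge1$, independent of $K_0$, such that the following holds. Let $\mathbf w$ and $B$ be as in Lemma 5.1, and let $\kappa=\kappa(\mathbf w)$. Let $P\subseteq B$ be measurable and put $\epsilon_P=\mathbf E[|\nu|\mathbb 1_P]$. For every $\mathbf v\perp\mathbf w^*$ of norm at most $1$,*
$$24+\frac3\epsilon\,\mathbf E[|\nu|\,\mathbb 1_P\,|\mathbf v\cdot\mathbf x|]\le A\Big(\frac{\epsilon_P}{\epsilon}\cdot\frac{\kappa}{K}+\ell(\kappa)\Big).$$

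*Proof.* Let $R=t\theta$. By (4), $R\le\kappa/K$. The bound on $W$ in Lemma 5.1 gives
$$tW\le1+4R+2R^2\le3+4R^2,\qquad W/\Delta\le100+4\kappa+2R\kappa\le25(2+\kappa)^2 .$$
On the band we have $\varphi(z)\le\varphi(t)e^{2tW}$. So $q=\Pr[B]$ satisfies $q/\epsilon\le4(W/\Delta)e^{2tW}$, and therefore $\sqrt{2\log(1+q/\epsilon)}=O(R+\ell(\kappa))$.

Write $\mathbf v\cdot\mathbf x=(\mathbf v\cdot\mathbf w)z+\xi$, where $\xi$ is independent of $z$. On $B$, the first term has absolute value at most $\theta(t+2W)\le3R+1$, since $W\le t+1$. Applying Lemma 2.4 to the second term gives
$$\mathbf E[|\nu|\mathbb 1_P|\mathbf v\cdot\mathbf x|]\le\epsilon_P\cdot O(R+\ell(\kappa))+\epsilon .$$
The lemma follows from $R\le\kappa/K$, $\epsilon_P\le\epsilon$ and $\ell(\kappa)\ge\sqrt{\log2}$. □

Taking $P=B$, the two lemmas give
$$\kappa(\mathbf w')\le A\Big(\frac{\kappa(\mathbf w)}K+\ell(\kappa(\mathbf w))\Big).\tag{7}$$
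This charges the entire noise budget to a single step. To obtain the factor $1/T$, we will charge each corrupted example only to the last band that contains it.

### 5.1. Proof of Theorem 1.5

Let $\kappa_j=\kappa(\mathbf w_j)$. Since $\mathbf E[F\mathbf x]=\varphi(t)\mathbf w^*$, (5) gives $\|\mathbf c-\varphi(t)\mathbf w^*\|_2\le4\epsilon\Lambda$. By (4), it follows that $\kappa_1\le7\Lambda$ and $\kappa_1\Delta\le0.1$.

Choose a constant $\kappa_*\ge2$ such that $A\ell(\kappa)\le\kappa/4$ for all $\kappa\ge\kappa_*$. Take $K_0\ge\max\{4A,30\kappa_*\}$, so that $\kappa_*\Delta\le0.1$. By (7) and induction, every iterate is within angle $0.1$ of $\mathbf w^*$, and
$$\kappa_{j+1}\le\tfrac12\max\{\kappa_j,\kappa_*\}.\tag{8}$$

Let $M=C_0(1+\Lambda^{1/T}/T)$, where $C_0\ge\max\{7,\kappa_*\}$ is a large constant. By (6), it suffices to show that $\min\{K,\kappa_T\}\le M$. Suppose instead that $K>M$ and $\kappa_T>M$.

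Then $T\ge2$, because $\kappa_1\le7\Lambda$. Applying (8) backwards gives $\kappa_j\ge2\kappa_{j+1}$ for all $j<T$. Moreover, $\kappa_{T-1}\ge M^2/(2A)$. Otherwise (7) would give $\kappa_T\le M/2+A\ell(M^2)\le M$, for large $C_0$.

**Claim 5.3** (The Rounds Share One Noise Budget). *Under these assumptions, $\sum_{j=1}^{T-1}\kappa_{j+1}/\kappa_j\le A'/M$ for a universal constant $A'\ge1$.*

*Proof.* Let $B_j$ be the band selected at $\mathbf w_j$. For $l<T$, put
$$P_l=B_l\setminus\bigcup_{l<i<T}B_i,\qquad\epsilon_l=\mathbf E[|\nu|\mathbb 1_{P_l}].$$
The sets $P_l$ are disjoint, so $\sum_l\epsilon_l\le\epsilon$. Also, $B_j\subseteq\bigcup_{l\ge j}P_l$. Apply Lemma 5.1 at $\mathbf w_j$. With the resulting vector $\mathbf v$, apply Lemma 5.2 at $\mathbf w_l$ to each $P_l$ with $l\ge j$. This gives
$$\kappa_{j+1}\le A\sum_{l=j}^{T-1}\Big(\frac{\epsilon_l}{\epsilon}\cdot\frac{\kappa_l}{K}+\ell(\kappa_l)\Big).$$
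Divide by $\kappa_j$ and sum over $j$. We have $\sum_{j\le l}1/\kappa_j\le2/\kappa_l$, and $\ell(\kappa)\le\sqrt\kappa$ for $\kappa\ge2$. Hence
$$\sum_{j=1}^{T-1}\frac{\kappa_{j+1}}{\kappa_j}\le\frac{2A}{K}+2A\sum_{l=1}^{T-1}\frac1{\sqrt{\kappa_l}}\le\frac{2A}{M}+\frac{8A}{\sqrt{\kappa_{T-1}}}\le\frac{2A+8A\sqrt{2A}}{M}.\qquad\square$$

By the AM–GM inequality,
$$M<\kappa_T=\kappa_1\prod_{j=1}^{T-1}\frac{\kappa_{j+1}}{\kappa_j}\le7\Lambda\Big(\frac{A'}{M(T-1)}\Big)^{T-1}.$$
Since $T^T/(T-1)^{T-1}\le eT\le3^T$, this implies $M\le21A'\Lambda^{1/T}/T$. That is a contradiction for $C_0>21A'$, which proves the error bound.

It remains to obtain the estimates. With exact expectations, Algorithm 1 satisfies Definition 1.2, with $\mathbf w_j\in V_j$.

For the other two implementations, note that $|\mathcal W|=O(\log(1/\epsilon))$. The vectors $y\mathbf x$ and $Yr'_W(z)\,\mathrm{proj}_{\mathbf w^\perp}\mathbf x$ are $O(1)$-subgaussian. So is the scalar $Y(zr_W'(z)-r_W''(z))/(1+1/W)$.

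In the SQ model, clip each coordinate at $O(\sqrt{\log(d/\epsilon)})$ and estimate it within a small multiple of $\epsilon/\sqrt d$. All widths are queried in the same batch.

With samples, draw a fresh batch of $O((d+\log(T|\mathcal W|/\delta))/\epsilon^2)$ examples in each round. Subgaussian concentration and a union bound make all the estimates accurate with probability $1-\delta$. Only the gradient for the selected width has to be computed, so a round takes time $O(N(d+|\mathcal W|))$. □

### 5.2. The Roles of the Threshold and the Tolerance

In this subsection $\epsilon$ is sufficiently small. If the target is homogeneous, then $K=\Theta(1/\epsilon)$. So (7) and $\kappa_1\le7\Lambda$ give $\kappa_2=O(\sqrt{\log\log(1/\epsilon)})$, as claimed in Section 1.2.

For general halfspaces, the same error becomes possible once second moments can be estimated in operator norm. Thus the power of $d$ in Theorem 1.4(ii) cannot be improved.

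**Proposition 5.4** (Second Moments Locate the Cluster). *In the setting above, let $\widehat\Sigma$ be a symmetric matrix within operator norm $1$ of $\Sigma=\mathbf E[Y\mathbf x\mathbf x^\top]/p$. Let $U$ be the span of its eigenvectors with eigenvalue at least $5$. Then $\dim U=O(\log(1/\epsilon))$ and $t\,\|\mathrm{proj}_{U^\perp}\mathbf w^*\|_2\le5$.*

*Proof.* For a unit vector $\mathbf v$, at least half of the mass of $\{F=1\}$ has $|\mathbf v\cdot\mathbf x|\ge t|\mathbf v\cdot\mathbf w^*|$. The noise removes at most $\epsilon\le p/4$ of it, so $\mathbf v^\top\Sigma\mathbf v\ge t^2(\mathbf v\cdot\mathbf w^*)^2/4$. For $\mathbf v\in U^\perp$ the left side is at most $6$, which gives the second bound.

Let $k=\dim U$. We have $\mathbf E[e^{\|\mathrm{proj}_U\mathbf x\|_2^2/4}]=2^{k/2}$ and $\mathbf E[Y]\in[p/2,2p]$. Taking the trace of $\Sigma$ on $U$ and applying Jensen's inequality,
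$$4k\le2\,\mathbf E\big[\|\mathrm{proj}_U\mathbf x\|_2^2\mid Y=1\big]\le8\log\big(2^{k/2}\cdot2/p\big).$$
Hence $k\le7\log(2/p)$. □

**Proposition 5.5** (Finer Tolerance). *There is a $3$-round SQ algorithm with error $O(\epsilon\sqrt{\log\log(1/\epsilon)})$ on every $\epsilon$-corrupted distribution. It makes $d^2(1/\epsilon)^{O(\log\log(1/\epsilon))}$ queries of tolerance $\Theta(\epsilon/(d\log(d/\epsilon)))$.*

*Proof.* In Round 1, also estimate each entry of $\mathbf E[Y\mathbf x\mathbf x^\top]$ within $\epsilon/d$, using clipped queries. This gives $\widehat\Sigma$ and $U$ as in Proposition 5.4.

Form a list consisting of $\mathbf w_1$ and, if $t>10$, a $(1/t)$-net of the unit sphere of $U$. Since $t=O(\Lambda)$, the list has size $(1/\epsilon)^{O(\log\log(1/\epsilon))}$. Its member closest to $\mathbf w^*$ has $\theta\le0.1$ and $\kappa\le7\Lambda$. By Proposition 5.4 and Fact 2.1, it also has
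$$\kappa/K=\theta\varphi(t)/p\le\theta(t+1)=O(1).$$

In Round 2, take one step from every member of the list, discarding those for which no width passes Step 6. By (6) and (7), one of the results has error $O(\epsilon\sqrt{\log\log(1/\epsilon)})$. In Round 3, estimate all their errors within $\epsilon$ and return the best. □

## References

Abbe, E., Boix-Adserà, E., and Misiakiewicz, T. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. In *COLT*, 2022.

Awasthi, P., Balcan, M. F., and Long, P. M. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 63(6), 2017.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

Dandi, Y., Krzakala, F., Loureiro, B., Pesce, L., and Stephan, L. How two-layer neural networks learn, one (giant) step at a time. arXiv:2305.18270, 2023.

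Daniely, A. and Feldman, V. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

Diakonikolas, I., Kane, D. M., and Stewart, A. Learning geometric concepts with nasty noise. In *STOC*, 2018.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. Non-convex SGD learns halfspaces with adversarial label noise. In *NeurIPS*, 2020.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. Learning general halfspaces with adversarial label noise via online gradient descent. In *ICML*, 2022.

Diakonikolas, I., Kane, D. M., and Ma, M. Active learning of general halfspaces: Label queries vs membership queries. In *NeurIPS*, 2024. arXiv:2501.00508.

Dudeja, R. and Hsu, D. Statistical query lower bounds for tensor PCA. *JMLR*, 22, 2021.

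Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 64(2), 2017.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6), 1998.

Liu, Z., Wang, Z., and Yan, Y. A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328, 2026.

Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Wang, P., Zarifis, N., and Diakonikolas, J. Efficient optimization on the Euclidean sphere: Riemannian gradient alignment as a unifying principle. arXiv:2609.07723, 2026.
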